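# Undecidability of policy iteration with successive approximation in undiscounted ergodic Markov decision processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Van der Wal's algorithm for the average return criterion evaluates each policy by successive approximation up to a tolerance. It is finite if the process is completely ergodic and the tolerances tend to zero. We show that for this algorithm, in its original form without a switching margin, finiteness becomes undecidable if transient states are admitted or if the tolerances stay away from zero. We then consider modified policy iteration with a fixed number $m\ge2$ of approximation steps per policy, ties being resolved by a given order of the actions. For completely ergodic processes, convergence from every real starting vector is shown to be $\Pi^1_1$-complete. All processes are finite with rational data, and arithmetic is exact.

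## 1. Introduction and notations

A Markov decision process has $N$ states, each with a finite list of actions. An action $a$ has a return $q(a)$ and a row $p(a)$ of transition probabilities. We take these data to be rational. A policy $u$ selects one action in each state, which gives a vector $q(u)$ and a matrix $P(u)$.

The process is *ergodic* if every $P(u)$ has exactly one recurrent class and this class is aperiodic. It is *completely ergodic* if, in addition, no $P(u)$ has transient states. We write $g(u)$ for the gain of $u$, $g^*$ for the maximal gain, and
$$\Delta v=\max v-\min v,\qquad L(u)v=q(u)+P(u)v .$$
The *value* of $a$ at $v$ is $q(a)+p(a)v$. An action is *greedy* if its value is maximal in its state. Replacing $v$ by $L(u)v$ is a *sweep*, and $L(u)v-v$ is the *residual*. The stationary average of the residual is $g(u)$, so
$$\min(L(u)v-v)\le g(u)\le\max(L(u)v-v).\tag{1}$$
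If $u$ is greedy at $v$, the right-hand side is also an upper bound for $g^*$.

VAN DER WAL [13] alternates greedy choices with sweeps and gives sufficient conditions for the resulting algorithm to be finite. We ask whether there is an exact condition: can one tell from the data whether such an algorithm will succeed?

Section 2 describes the algorithms and the earlier work, and section 3 the building blocks of our examples. In section 4 we prove that finiteness of the algorithm of [13] is undecidable in the ergodic case, however fast the tolerances decrease. In section 5 we fix the number of sweeps and a rule for ties, and determine the exact degree of unsolvability of convergence in the completely ergodic case.

## 2. The algorithms

Let $\alpha>0$, $\varepsilon_0\ge\varepsilon_1\ge\dots>0$ and $N>2$. The algorithm of [13, section 2], which derives from the policy iteration of HOWARD [6], is the following. We omit the subtraction of a constant after each sweep, since it affects no decision.

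**Algorithm A**

STEP 0. A policy $u$ is given. Put $v:=0$, $\pi:=(1/N,\dots,1/N)$, $\delta:=1/2$, $j:=0$.

STEP 1. Put $\pi:=\pi P(u)^2$.

STEP 2. As long as $\Delta(L(u)v-v)>\varepsilon_j$, put $v:=L(u)v$.

STEP 3. Determine a greedy action in each state $i$ with $\pi_i\ge\delta$. Stop if $\delta=0$ and in every state its value exceeds that of the current action by less than $\alpha$. Otherwise adopt these actions and put $j:=j+1$.

STEP 4. If $\delta=1/2$, put $\delta:=1/N$ and go to STEP 1. Otherwise put $\delta:=0$ and go to STEP 2.

Fixing the number of sweeps instead of the accuracy gives modified policy iteration, also called value-oriented successive approximation [9, 15].

**Algorithm B($m$).** A vector $v^0$ is given. In round $k=0,1,\dots$ choose $u^k$ greedy at $v^k$ and put $v^{k+1}=L(u^k)^mv^k$.

A run *converges* if the bounds (1) close, that is, if $\Delta(L(u^k)v^k-v^k)\to0$. For ties we allow either of the two usual rules:

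- take the first greedy action in the list;
- keep the previous action if there is one and it is greedy, and otherwise take the first greedy action.

B(1) is ordinary successive approximation with the bounds of ODONI [8]. SCHWEITZER and FEDERGRUEN [11] characterized its convergence from all starting vectors. In particular it always converges on ergodic processes. For $m\ge2$, VAN DER WAL [15] showed that cycling can occur. He proved convergence under several chain conditions, provided every action has a positive probability of staying in its state.

Algorithm A is finite for completely ergodic processes if $\varepsilon_j\to0$ [13]. The same paper expects finiteness in the ergodic case, possibly after restricting STEP 3 to switches that gain at least $\alpha$. A somewhat different algorithm for processes with transient states is treated in [14]. Our Theorem 1 shows that some change is indeed necessary.

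The closest complexity results we know concern bounded computations. FEARNLEY and SAVANI [5] proved PSPACE-completeness for the outcome of a form of policy iteration. BALAJI et al. [2] proved EXPTIME-completeness for finite-horizon value iteration. From [2] we take the idea of simulating counters by scaled differences of values.

Global convergence of general piecewise affine maps is undecidable by BLONDEL et al. [4], whose device of restarting a machine we use. BEN-AMRAM [3] obtained $\Pi^0_2$-completeness of mortality over the integers. The connection between unbounded guessing and $\Pi^1_1$ is classical (see APT and PLOTKIN [1]), as is the storage of a bit sequence in a Cantor real (see SIEGELMANN and SONTAG [12]).

In an ergodic process a computation simulated in this way fades geometrically. Our task is to let it nevertheless decide convergence, and in section 5 to do so for every starting vector.

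## 3. The building blocks

**The ring.** Let $m\ge2$ and $0\le\theta<1$. The states of the ring are the integers modulo $3m$, and the three multiples of $m$ are the *junctions*. We describe moves on the integers. A move from $x$ to $x'$ earns $x-x'$.

Outside the junctions the only action moves from $x$ to $x-1$. A junction $x$ has two actions:

- $F$ moves uniformly to one of $x-m,\dots,x-1$;
- $G$ moves to $x-1$ with probability $\theta$, and otherwise uniformly to one of $x,\dots,x+2m-1$.

Let $f_k$ be the policy with $G$ in junction $(k+1)m$ and $F$ in the other two. The policy with $F$ in all junctions is also called $F$.

Let $V_t(s)$ be the representative of $s$ in the *window* $\{t-3m,\dots,t-1\}$. If $e_t$ is the unit vector of state $t$, then
$$V_{t+1}=V_t+3m\,e_t .$$

**Lemma 1.**

(i) $L(f_k)V_t=V_{t+1}$ for $km\le t<(k+1)m$.

(ii) $L(f_k)V_t=V_t+3m\theta\,e_t$ for $t=(k+1)m$.

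(iii) At $V_{km}$ the two actions have equal values in junction $(k+1)m$, and $F$ is strictly better in the other junctions.

*Proof.* By symmetry take $k=0$. For $x$ in the window, a move to $x'$ contributes $V_t(x')-x'$ to the residual. This is $3m$, $0$ or $-3m$ according as $x'$ lies below, in or above the window.

Under $f_0$, for $0\le t<m$, all moves from the lowest point $t-3m$ end below the window and all other moves stay in it. For $t=m$ the only move that leaves is the one from $-2m$ to $-2m-1$, which has probability $\theta$. This gives (i) and (ii).

Now let $t=0$. From $-2m$ both actions stay in the window. From $-3m$, action $F$ contributes $3m$ and $G$ contributes $3m\theta$. From $-m$, action $F$ contributes $0$ and $G$ contributes $-3m(1-\theta)/2$. ∎

**Registers.** Our processes will have states $(s,i)$, where $s$ is a ring state and $i$ belongs to a finite set $I$ of *registers* containing $0$. The states with a given $s$ form *block* $s$.

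For $w\in\mathbb R^I$ let $\langle w\rangle$ be the mean of its entries, and put $z(w)=(w_i-w_0)_{i\ne0}$. For a vector $V$ on the ring, $V\oplus w$ has entries $V(s)+w_i$. Note that $\Delta(V\oplus w)=\Delta V+\Delta w$.

**Lemma 2.** Suppose that each action in each state $(s,i)$ gives positive probability to all states of all blocks to which some fixed ring action in $s$ can move. Then the process is ergodic, and completely ergodic if $\theta>0$.

*Proof.* Consider first a policy in the ring. Every state leads to a junction and every junction to another one. Any closed set therefore contains two of the three junctions, so there is only one recurrent class. If $G$ is used in it, it has a loop. Otherwise the policy is $F$, which has cycles of lengths $3m$ and $3m-1$. So the class is aperiodic. If $\theta>0$, every step $s\to s-1$ is possible and no state is transient.

A stochastic matrix is ergodic exactly if some power has a positive column, and completely ergodic exactly if some power is positive. Given $u$, let $f$ consist of the ring actions belonging to its actions in the states $(s,0)$. Every state can move to some $(s,0)$ in one step. If $n\ge1$ and $P(f)^n(s,s')>0$, then $(s,0)$ reaches every state of block $s'$ in $n$ steps. Hence both properties pass from $f$ to $u$. ∎

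**Machines.** A counter machine has finitely many labels and finitely many counters with values in $\{0,1,\dots\}$. Each label carries one of these instructions:

- *jump*: go to $\ell'$, possibly after adding 1 to a specified counter;
- *test*: if counter $c$ is zero go to $\ell'$, and otherwise subtract 1 from it and go to $\ell''\ne\ell'$;
- *halt*.

A configuration is written as a vector $\xi$ consisting of the indicator of the current label and the counter values. A test has two *branches* and the other instructions have one. Taking branch $a$ adds to $\xi$ a fixed vector $D_a$ with entries in $\{-1,0,1\}$, where $D_a=0$ for a halt.

There is a machine for which it is undecidable whether it halts from given initial counter values. It is also undecidable whether a given machine halts from empty counters (MINSKY [7]).

## 4. The ergodic case

In this section $m=2$. Multiplying all returns by a positive constant amounts to dividing $\alpha$ and the $\varepsilon_j$ by it, so we may assume $\alpha,\varepsilon_0\le1$. We treat two cases together:

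(i) $\theta=0$ and $\eta=1/10$;

(ii) $\inf_j\varepsilon_j>0$, and $\theta=\eta$ is a positive rational not exceeding $\inf_j\varepsilon_j/10$.

The plan is to let a machine resolve the tie in Lemma 1(iii), in favour of $G$ as long as it runs and in favour of $F$ once it halts. We first see what happens in the ring after that. Call $V$ *descending* if $W(x)=V(x)-x$ is non-increasing on the integers. Every $V_t$ is descending.

**Lemma 3.** If $V$ is descending, then $\Delta V\le5$, the policy $F$ is greedy at $V$, and $L(F)V$ is descending. Moreover $g(F)=4/3$.

*Proof.* We have $V(x+1)\le V(x)+1$ and $V$ has period 6, so $\Delta V\le5$. A sweep with $F$ replaces $W(x)$ by $W'(x)=W(x-1)$ for odd $x$, and by $W'(x)=\frac12(W(x-2)+W(x-1))$ for even $x$. Thus for even $x$
$$W'(x-1)\ge W'(x)\ge W(x-1)\ge W'(x+1).$$
So $W'$ is non-increasing. Action $G$ averages $W$ over points $x'\ge x-1$ and cannot be better than $F$. Finally, under $F$ the passage from one junction to the next earns 2 and takes $3/2$ steps on average. ∎

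Take a machine whose halting from given counter values is undecidable. Replace its program by three copies, so that every non-halting branch leads from copy $k$ to copy $k+1$ modulo 3. Start it in copy 0, in a configuration $\xi^0$.

To a non-halting branch $a$ in copy $k$ assign the ring policy $f^a=f_k$. To a halting branch assign $f^a=F$. For a branch $a$ at label $\ell$ define a linear form $h_a$ and a weight $\omega_a$ by
$$h_a(\xi)=\xi_\ell-\xi_c,\quad\omega_a=5\qquad\text{for the zero branch of a test of }c,$$
$$h_a(\xi)=\xi_\ell,\quad\omega_a=2\qquad\text{for all other branches.}$$

The registers are $0$ and the coordinates of $\xi$. Define matrices $A_a$ by
$$(A_aw)_i=\langle w\rangle+\kappa\bigl(z_i+h_a(z)(D_{a,i}+\omega_a)\bigr),\tag{2}$$
where $z=z(w)$ and $z_0=D_{a,0}=0$. Their row sums are 1. Choose a rational $\kappa\in(0,\frac12]$ so small that all their entries are positive.

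Each branch $a$ is an action in every state $(s,i)$. Its return is that of $f^a$ in $s$, and it moves to $(s',i')$ with probability $P(f^a)(s,s')A_a(i,i')$. Writing $a$ also for the policy that uses it everywhere, we have
$$L(a)(V\oplus w)=L(f^a)V\oplus A_aw,\qquad g(a)=g(f^a).\tag{3}$$

**Lemma 4.** Let $z(w)=\sigma\xi$, where $\sigma>0$ and $\xi$ is a configuration in which the machine takes branch $a$. Let $f^a$ be greedy at $V$. Then at $V\oplus w$ the action $a$ is strictly better than every other branch, in every state. Moreover
$$z(A_a^nw)=\kappa^n\sigma(\xi+D_a)\qquad\text{for all }n\ge1 .$$

*Proof.* The first term of the sum in (3) is maximal for $a$. In the second we compare the numbers $h_b(\xi)(D_{b,i}+\omega_b)$. For $b=a$ we have $h_a(\xi)=1$, so this number is at least 1. For $b\ne a$ it is at most 0, except when $a$ is a zero branch and $b$ is the other branch of the same test. In that case it is at most 3, against at least 4 for $a$.

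By (2), $z(A_aw)=\kappa(z+h_a(z)D_a)$ for any $w$. This gives the formula for $n=1$. It follows for larger $n$ because $h_a(\xi+D_a)=0$ if $a$ is not a halt, and $D_a=0$ if it is. ∎

So the machine makes exactly one step, however many sweeps are made.

It remains to load the input. Let $c_0$ be the largest entry of $\xi^0$. Define $w^0$ by $w^0_0=0$ and $z(w^0)=(\eta/c_0)\xi^0$, and put $v^0=V_0\oplus w^0$. In every state $(s,i)$ add a *start action*, which has return $v^0(s,i)-7$ and moves uniformly to one of the $N$ states. The initial policy consists of the start actions. By Lemma 2 the process is ergodic, and in case (ii) completely ergodic.

**Lemma 5.** If the machine halts, Algorithm A stops with an optimal policy, of gain $4/3$. Otherwise it never stops, and all policies it adopts have gain at most $6\theta\le3/5$. All greedy actions it determines are unique.

*Proof.* Since $\Delta v^0\ge5$, the first STEP 2 makes a sweep. This yields $v^0$ up to a constant, and the residual is then constant. The vector $\pi$ stays uniform. Hence the first STEP 3 considers no state, the second STEP 2 makes no sweep, and the second STEP 3 considers all states. Afterwards $\delta=0$.

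Let round 0 begin with this second STEP 3. Let $\xi^k$ be the $k$-th configuration of the machine and $a_k$ its branch. We claim that, up to the first halting configuration, round $k$ begins at $V_{2k}\oplus w$ with $z(w)$ a positive multiple of $\xi^k$, and adopts $a_k$.

Along such a run, and under further sweeps with a halting branch, the start actions are never greedy. Indeed, $t$ sweeps after $v^0$ the entries of $z(w)$ lie between 0 and $\kappa^t(\eta/c_0)(c_0+t)\le\eta$. The ring part is descending, so $\Delta v\le5.1$. A start action has return below $-7$, while every branch has return at least $-3/2$.

If the claim about the vector holds in round $k$, Lemmas 1(iii) and 4 therefore show that $a_k$ is the unique greedy policy. For $k\ge1$ the change from $G$ to $F$ in block $2k$ raises the value by at least $6(1-\theta)>\alpha$. So the algorithm does not stop, and adopts $a_k$.

Suppose $a_k$ is not a halt. By Lemma 1(i) and (3), the first two residuals have span at least 6, so STEP 2 makes at least two sweeps. The ring part is then $V_{2k+2}$.

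- In case (i), further sweeps leave the ring part unchanged by Lemma 1(ii). They are finite in number, because the residual is multiplied by the ergodic matrix $P(a_k)$ at each sweep.
- In case (ii), the residual now has span at most $6\theta+2\eta\le\varepsilon_j$, and STEP 2 ends.

Lemma 4 now gives the claim for $k+1$. By (1) and Lemma 1(ii), $g(a_k)\le6\theta$.

Suppose $a_k$ is a halt. By Lemmas 3 and 4 it remains the unique greedy policy after any number of sweeps, so the next STEP 3 stops. If the sweeps were continued indefinitely, the residual would tend to the constant $4/3$. Hence $g^*\le4/3=g(a_k)$. ∎

We have proved:

**Theorem 1.** Fix any $\alpha>0$ and any $\varepsilon_0\ge\varepsilon_1\ge\dots>0$.

(i) It is undecidable whether Algorithm A is finite for a given ergodic process and initial policy.

(ii) If $\inf_j\varepsilon_j>0$, the same holds for completely ergodic processes.

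Each statement holds already for a family of processes that differ only in the returns of the initial policy, and on which the algorithm never meets a tie.

**Remark 1.** It follows that no computable function of the data bounds the length of the finite runs. The theorem does not apply when STEP 3 is restricted to switches that gain at least $\alpha$, since the gains from switching to $G$ tend to zero. For the same reason it needs exact arithmetic.

## 5. The completely ergodic case

We turn to Algorithm B($m$), with $m\ge2$ arbitrary and $\theta=1/2$. The starting vector is no longer ours to choose, so the process must itself enforce a correct simulation.

We allow machines one more instruction:

- *guess*: any finite number of times, add 1 to a specified counter and stay at the label $\ell$; then go to $\ell'\ne\ell$.

It has a staying branch and a leaving branch. A machine is *immortal* if from some configuration it has an infinite computation that reaches no halt and finishes every guess.

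We first express immortality by a piecewise linear map. Let $x=(\xi,\beta,\zeta,y,\varphi_0,\varphi_1,\varphi_2)$ be a real vector, and let $\sigma$ be the sum of the label coordinates of $\xi$. Write $t^+=\max(t,0)$.

Give each branch $a$ at a label $\ell$ a *flow* $\psi_a$. It is $\xi_\ell$ for a jump or halt, $(\xi_\ell-\xi_c)^+$ for the zero branch of a test of $c$, and $(\xi_\ell-\beta)^+$ for a staying branch. The other branch of a test or guess receives the remainder of $\xi_\ell$. Define $\Phi(x)$ by
$$\xi'=\xi+\sum_a\psi_aD_a,\qquad \varphi'_{j+1}=\varphi_j\quad(j\bmod3),$$
$$\beta'=(3\zeta-\sigma)^+-(3\zeta-2\sigma)^+,\qquad\zeta'=3\zeta-2\beta',$$
$$y'=2|y|+(-\beta)^++\sum_i(-\xi_i)^++\sum_{\ell\text{ halting}}|\xi_\ell|+\sum_\ell\bigl(|\xi_\ell|+|\sigma-\xi_\ell|-|\sigma-2\xi_\ell|\bigr).$$
Here $i$ runs over all coordinates of $\xi$ and $\ell$ over the labels. Call $x$ *admissible* if the linear forms $\gamma_1(x)=y-\sigma$ and $\gamma_2(x)=-\zeta$ are both negative.

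**Lemma 6.** The machine is immortal if and only if $\Phi$ has an orbit $x^0,x^1,\dots$ of admissible points. The orbit can then be chosen so that $\varphi^k$ is the indicator of $k\bmod3$.

*Proof.* Let $(\xi^k)$ be a computation that shows immortality. Put $y^k=0$ and take $\varphi^k$ as stated. Put $\beta^k=0$ if step $k$ takes a staying branch, and $\beta^k=1$ otherwise. Infinitely many $\beta^k$ equal 1, so
$$\zeta^k=2\sum_{j\ge1}3^{-j}\beta^{k+j}\in(0,1].$$
Since $3\zeta^k=2\beta^{k+1}+\zeta^{k+1}$, these points form an admissible orbit.

Conversely, take an admissible orbit. The map preserves $\sigma$, and all terms in $y'$ are non-negative. So $\sigma>y^1\ge0$, and by homogeneity we may take $\sigma=1$. From $2|y^k|\le y^{k+1}<1$ for all $k$ we get $y^k=0$ for all $k$. Thus every term in $y'$ vanishes along the orbit.

In particular $\xi\ge0$, $\beta\ge0$ and $\xi_\ell(1-\xi_\ell)\le0$. So at each time one non-halting label has coordinate 1 and the other labels have coordinate 0. Only the branches of that label carry flow.

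If its instruction is a test of $c$, then $0<\xi_c<1$ is impossible, since it would make two label coordinates positive at the next time. For a guess, $0<\beta<1$ is impossible in the same way. Hence the labels and the integer parts of the counters follow a computation of the machine.

If a guess were never finished, $\beta^k$ would eventually be 0. Then $\zeta^k\le1/3$ and $\zeta^{k+1}=3\zeta^k$ for all large $k$, contrary to $\zeta^k>0$. ∎

**The process.** Since $t=t^+-(-t)^+$ and $|t|=t^++(-t)^+$, we can write $\Phi(x)=C(Ex)^+$ with integer matrices $C$ and $E$.

The registers other than 0 form $m$ layers. Layer 0 has the dimension of $x$, and the others have that of $Ex$. Write $z=(X_0,\dots,X_{m-1})$ accordingly. Each register has one or two linear forms $\lambda(z)$:

- register 0 has the form $0$;
- register $i$ of layer 1 has the two forms $0$ and $(EX_0)_i$;
- register $i$ of layer $j$, for $2\le j<m$, has $(X_{j-1})_i$;
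- register $i$ of layer 0 has $(CX_{m-1})_i$.

For a vector $v$ let $\mu(s)=\langle v(s,\cdot)\rangle$ and $z[s]=z(v(s,\cdot))$, with layers $X_j[s]$. We specify actions by their values at $v$.

In state $(s,i)$ there is an *ordinary action* for each ring action $b$ in $s$ and each form $\lambda$ of $i$. Its value is
$$q(b)+p(b)\mu+\kappa\lambda(z[s-1])-\kappa\chi .\tag{4}$$
The penalty $\chi$ is the coordinate $\varphi_k$ of $X_0[s-1]$ if $b=F$ and $s=(k+1)m$. It is 0 for all other ring actions.

Let $R_k=\{km+1,\dots,km+m\}$, and let $\nu_k$ be the average of the rows $s\in R_k$ of $P(f_k)$. This vector is strictly positive: the first $m-1$ rows reach $km,\dots,km+m-2$, and the last row reaches all other states. For $s\in R_k$, state $(s,0)$ has two *escape actions*, with values
$$V_{km}(s)+\nu_k(\mu-V_{km})+\kappa\gamma_j(X_0[km-1]),\qquad j=1,2.\tag{5}$$
These expressions depend only on $k\bmod3$. The escapes are placed first in the list.

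Both (4) and (5) are affine in $v$. The terms with $\kappa$ vanish on constant vectors and involve only a block that has positive weight in the other terms. So for a small rational $\kappa>0$ the linear parts are probability vectors, with the following supports. An ordinary action reaches exactly the states of the blocks that its ring action reaches. An escape reaches all states.

By Lemma 2 the process is completely ergodic. No state has more than four actions.

**Lemma 7.** If the machine is immortal, there is a starting vector from which B($m$) does not converge, however ties are resolved.

*Proof.* Take the orbit of Lemma 6. We show that a run can have $v^k=V_{km}\oplus w^k$, where layer 0 of $z(w^k)$ is $\kappa^{km}x^k$ and the other layers vanish. Choose $v^0$ of this form, and suppose $v^k$ has it.

The penalty is positive for $F$ in block $(k+1)m$ and zero elsewhere. By Lemma 1(iii), the best ordinary actions therefore have the ring actions of $f_k$. In $(s,0)$ the best one has value $V_{km+1}(s)+\langle w^k\rangle$.

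Let $s\in R_n$ with $n\in\{k,k-1,k-2\}$. As $x^k$ is admissible, an escape in $(s,0)$ has value strictly less than
$$V_{nm}(s)+\nu_n(V_{km}-V_{nm})+\langle w^k\rangle .$$
For $n=k$ this equals $V_{km+1}(s)+\langle w^k\rangle$. For $n<k$ it is no larger, since $V_{km}-V_{nm}\le3m$ and $V_{km+1}(s)=V_{nm}(s)+3m$. So no escape is greedy.

The first sweep makes layer 1 equal to $\kappa^{km+1}(Ex^k)^+$ in all blocks, and the other layers zero. The remaining sweeps start with layer 0 equal to zero, so the penalties and both forms of layer 1 vanish in them. They pass the content on from layer to layer, and leave $\kappa^{(k+1)m}\Phi(x^k)$ in layer 0. By Lemma 1(i) the ring part becomes $V_{(k+1)m}$.

So $v^{k+1}$ has the required form, and the residual at each $v^k$ has span at least $3m$. ∎

For the converse we show that this rotation is the only way in which convergence can fail. A policy has *type* $j$, taken modulo 3, if all its actions are ordinary and have the ring actions of $f_j$.

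**Lemma 8.** If a run of B($m$) does not converge, there is a $c$ such that $u^k$ has type $k+c$ for all large $k$.

*Proof.* Number the sweeps $t=0,1,\dots$, and let $u_t$ and $r_t$ be the policy and residual of sweep $t$. Policies change only to greedy ones, so
$$r_{t+1}\ge P(u_t)r_t .\tag{6}$$
Hence $\min r_t$ increases to a limit $l$, and $l\le g^*$ by (1).

Let $\tau>0$ be the least stationary probability of any state under any policy. Then $g^*\ge g(u_t)\ge\min r_t+\tau\Delta r_t$. So $l=g^*$ would give convergence, and we have $l<g^*$.

It suffices to show that for all large $k$ the policies $u^k,u^{k+1}$ have types $j,j+1$ for some $j$. Suppose this fails for infinitely many $k$. Pass to a diagonal subsequence of these $k$ along which, for each $t\ge0$, the policy $u_{km+t}$ is eventually a fixed $\hat u_t$, and $r_{km+t}-l$ has a limit $\rho_t\in[0,\infty]^N$. Then $\min\rho_t=0$ and $\max\rho_0\ge g^*-l>0$.

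Let $Y_t$ be the set of blocks in which $\rho_t$ has a positive entry. By (6) and the description of the supports:

(a) If an action of $\hat u_t$ in block $s$ reaches a block of $Y_t$, then $\rho_{t+1}$ is positive in the state of that action. In particular $s\in Y_{t+1}$.

Every action in block $s$ reaches block $s-1$. So $Y_{t+1}\supseteq Y_t+1$. Also $Y_t$ is never the whole ring, since $\rho_{t+1}$ would then be positive everywhere. Thus from some time on $Y_{t+1}=Y_t+1$, and this set is nonempty and proper.

Let $J_j$ be the arc $\{jm,\dots,jm+m-1\}$, and call its last element its *top*. In junction $(j+1)m$, action $F$ reaches every element of $J_j$, and $G$ reaches every element outside it. So (a) implies:

(b) Suppose $Y_{t+1}=Y_t+1$ and the top of $J_j$ is not in $Y_t$, so that $(j+1)m\notin Y_{t+1}$. Then either $Y_t\subseteq J_j$ and $\hat u_t$ uses only $G$ in block $(j+1)m$, or $Y_t\cap J_j=\emptyset$ and it uses only $F$ there.

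*The sets $Y_t$ are single points.* For large $t$, follow under the rotation an element of $Y_t$ whose successor is not in $Y_t$. At some time this successor is the top of an arc $J_j$. Since $m\ge2$, the element itself is in $J_j$. By (b) the whole set then lies in $J_j$, below the top.

Two sweeps later the set meets $J_{j+1}$ exactly in its first element, which is not its top. By (b) it consists of that element alone. As $|Y_t|$ is non-decreasing and $Y_0\ne\emptyset$, we conclude that $Y_t=\{s_0+t\}$ for all $t\ge0$.

*The point $s_0$ is a junction.* Otherwise $s_0+t+1=jm$ for some $j$ and some $0\le t\le m-2$. Then (b) requires $F$ in block $(j+1)m$ at time $t$, and $G$ at time $t+1$. But $\hat u_t=\hat u_{t+1}$.

So $s_0=jm$ for some $j$. Applying (b) to the three arcs at time 0 shows that $\hat u_0$ agrees with $f_j$ in the junction blocks. An escape in a block $s$ would, by (a) and $\hat u_0=\hat u_1$, put $s$ in both $Y_1$ and $Y_2$, which is impossible. Hence $\hat u_0$ has type $j$. In the same way $\hat u_m$ has type $j+1$. This contradicts the choice of the subsequence. ∎

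**Lemma 9.** If a run of B($m$) under either tie rule does not converge, the machine is immortal.

*Proof.* By Lemma 8 we may renumber the rounds so that $u^k$ has type $k$ for all large $k$. Consider only such $k$, and let $x^k$ be $X_0[km-1]$ evaluated at $v^k$.

All states of block $km$ use the ring action $F$. So in differences within this block only the terms $\kappa\lambda$ of (4) remain. As $u^k$ is greedy, each register uses a maximal form, and the first sweep gives $X_1[km]=\kappa(Ex^k)^+$. Each further sweep moves this content on by one block and one layer. After $m$ sweeps we obtain
$$x^{k+1}=\kappa^m\Phi(x^k).\tag{7}$$

For $s\in R_k$, Lemma 1(i) shows that the action chosen in $(s,0)$ has value
$$V_{km}(s)+P(f_k)(s,\cdot)(\mu-V_{km}).$$
This is at least the value (5) of either escape. For $s=(k+1)m$ the inequality is strict. Indeed, the action there has just changed from $F$ to $G$, so under either tie rule it is the first greedy action, and the escapes precede it.

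Average these $m$ inequalities. By the definition of $\nu_k$, all terms cancel except $\kappa\gamma_j(x^k)$. Thus $\gamma_j(x^k)<0$ for $j=1,2$. By (7) and homogeneity, a tail of the sequence $\kappa^{-km}x^k$ is an admissible orbit of $\Phi$. Now apply Lemma 6. ∎

A property of finite data is $\Pi^1_1$ if it has the form "for every real number, an arithmetical statement holds". A *tree* is a set of finite sequences of natural numbers that is closed under taking initial segments. We use Kleene's normal form [10, chapter 16]: for every $\Pi^1_1$ set $A$ of natural numbers there is a uniformly decidable family of trees $T_n$ such that $n\in A$ exactly if $T_n$ has no infinite path.

**Theorem 2.** Fix $m\ge2$ and either tie rule. Consider completely ergodic processes with rational data and ordered lists of at most four actions per state.

(i) The problem whether B($m$) converges from every real starting vector is $\Pi^1_1$-complete.

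(ii) It is undecidable whether B($m$) converges from a given rational starting vector, and whether it converges from all rational starting vectors.

*Proof.* (i) For given $k$ and rational $\varepsilon$, the set of $v^0$ with $\Delta(L(u^k)v^k-v^k)<\varepsilon$ is a Boolean combination of rational half-spaces, computable from the data. So convergence is arithmetical in $v^0$, and the problem is $\Pi^1_1$.

By Lemmas 7 and 9 it remains to construct, from a decidable tree, a machine that is immortal exactly if the tree has an infinite path. One counter holds a finite sequence, under a computable bijection with the natural numbers. The machine repeats the following pass.

1. Empty all other counters.
2. Guess a number $j$ and a time limit $T$.
3. Run a deterministic program that appends $j$ to the sequence and halts if the result is not in the tree. Before each instruction of this program, halt if $T=0$ and otherwise subtract 1 from $T$.

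From any configuration, a computation that finishes its guesses either halts or reaches the beginning of a pass. An infinite one therefore extends a sequence indefinitely within the tree. Conversely, an infinite path gives an infinite computation, by guessing its entries and sufficiently large time limits.

(ii) Let $M$ be a machine without guesses. Let $M'$ repeat the following pass. It empties the counters of $M$ and runs $M$ from its first label for at most $T$ steps, moving one unit from $T$ to an auxiliary counter at each step. It halts if $M$ does. Otherwise it moves the auxiliary counter back to $T$ and adds 1.

If $M$ halts from empty counters, then $M'$ halts from every configuration, and by Lemma 9 all runs converge. If not, $M'$ runs forever from the beginning of a pass with empty counters. Since $M'$ makes no guesses, the orbit of Lemma 6 has $\beta^k=\zeta^k=1$. The starting vector of Lemma 7 is therefore rational, and it can be computed from $M$ without knowing which case occurs. ∎

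**Remark 2.** By (i), neither the processes on which B($m$) always converges nor those on which it can fail are recursively enumerable. So no effective list of checkable sufficient conditions, such as those of [15], can cover all cases of convergence, even among completely ergodic processes. For $m=1$, in contrast, every run on these processes converges.
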